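# A Sharp Regularization Threshold for Kronecker-Factored Secant Methods on Quadratics

Claude

*Autonomous unpublished manuscript*

## Abstract

In this paper, we study quasi-Newton methods that determine one Kronecker factor of the Hessian from a matrix secant equation. We work with exact gradients, unit steps and a constant regularization parameter $\lambda$. On a strongly convex quadratic with largest curvature $L$, every method with bounded, symmetric positive semidefinite secant matrices converges linearly if $\lambda>\frac{\sqrt3-1}{2}L$. The Kronecker structure cannot lower this constant. Below it, there are quadratics with condition number arbitrarily close to one, and initial data, for which the Kronecker secant equation has a unique, symmetric positive definite solution at every step and the iterates diverge. Without regularization, $3\times3$ weight matrices suffice. We also give a nonquadratic example where the Kronecker model is exact at the minimizer, yet the unregularized method converges only linearly.

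## 1. Introduction

Consider the training problem for one layer:
$$\min_{W\in\mathbb R^{m\times m}}\Psi(W),$$
where $W$ is the weight matrix. The Hessian has $m^4$ entries, so it is often modelled by a Kronecker product $A\otimes G$, the operator $U\mapsto GUA$ [9].

Yang, Xu, Chen, Wen and Chen [15] keep an estimate of $A$ and learn $G$ from a matrix secant equation. Their global theorems cover stochastic nonconvex problems. These theorems require a regularization parameter of at least $4(L+h)$, where $L$ bounds the curvature and $h$ bounds the quasi-Newton matrices. Their superlinear theorem uses no regularization, but it concerns the ordinary BFGS update. It is natural to expect that the Kronecker method also needs little regularization when its model is accurate, since one secant pair can determine the whole factor $G$. We show that this is false, and we find exactly how much regularization is needed on quadratics.

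Other Kronecker-factored quasi-Newton updates are proposed in [5, 10]. Ordinary BFGS converges locally and superlinearly without regularization [2]. The block BFGS methods of [4, 7] have convergence guarantees, but their columns are products with one common Hessian. Schnabel [14] characterized when multiple secant equations have a symmetric positive definite solution. A nonsymmetric matrix secant method is studied in [13].

It is classical that nearly dependent steps can destabilize multipoint secant methods [8], and ill-conditioned steps also drive our examples. In exact arithmetic, however, the classical secant equations are exact on a quadratic. The instability found here occurs on quadratics, respects symmetry and positive definiteness, and survives regularization.

We borrow two devices. Prescribing an orbit and then fitting an objective to it is standard in counterexamples for BFGS [3, 11, 12]. Symmetrizing a cycle over its time shifts is used for the heavy-ball method in [6].

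### 1.1. Contribution

Let $\lambda_*=(\sqrt3-1)/2\approx0.366$. For exact gradients, unit steps and constant $\lambda$, we prove the following.

(1) On strongly convex quadratics, $\lambda>\lambda_*L$ is sufficient for every method with bounded, symmetric positive semidefinite secant matrices. The descent lemma only gives $\lambda>L/2$.

(2) For every $0\le\lambda<\lambda_*L$, the Kronecker secant method can diverge on a quadratic whose Hessian is arbitrarily close to a multiple of the identity. The example applies to every update that satisfies the secant equation whenever a symmetric positive definite solution exists.

(3) The superlinear theorem of [15] does not extend to the Kronecker update, even if the model is exact at the minimizer and the initial matrix is the Hessian there.

## 2. Kronecker-Factored Secant Methods

We write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the Frobenius inner product and norm. For Hessians and other operators on matrices, $\|\cdot\|$ is the operator norm. Let
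$$R_k=\nabla\Psi(W_k),\qquad U_k=W_{k+1}-W_k,\qquad V_k=R_{k+1}-R_k.$$
We take the estimate of $A$ to be $I$, so the quasi-Newton matrix is $B_k=I\otimes G_k$. The regularized step and the first secant condition of [15, Section 4.1] become
$$(G_k+\lambda I)U_k=-R_k,\qquad G_{k+1}U_k=V_k.\tag{1}$$
The factor $G_k$ is the sum of the base and refinement matrices of [15].

We call a run **regular** if $G_0\succ0$ and every $U_k^\top V_k$ is symmetric positive definite. Then $U_k$ is nonsingular, and the secant equation has the unique solution
$$G_{k+1}=V_kU_k^{-1}=V_k(V_k^\top U_k)^{-1}V_k^\top\succ0.\tag{2}$$
Hence all updates that enforce the secant equation agree along a regular run. With a zero base matrix, so does the block update of [15]:
$$G_{k+1}=G_k+V_kP_k^{-1}V_k^\top-G_kU_k(U_k^\top G_kU_k)^{-1}U_k^\top G_k,\qquad P_k=\tfrac12(V_k^\top U_k+U_k^\top V_k).$$
No damping is needed to make $P_k$ positive definite.

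If $\Psi$ is a strongly convex quadratic with Hessian exactly $I\otimes G_*$ and $U_0$ is nonsingular, then $G_1=G_*$. For $\lambda=0$, the second step reaches the minimizer. Our question is what remains of this when the model is almost exact.

## 3. Theoretical Analysis

### 3.1. Global Convergence

The positive result does not use the Kronecker form. Let $g_k=\nabla\Psi(\theta_k)$ and
$$\theta_{k+1}=\theta_k+u_k,\qquad (B_k+\lambda I)u_k=-g_k.$$

**Assumption 1.**

1.1) $\Psi$ is quadratic, and its Hessian satisfies $\mu I\preceq\mathcal H\preceq LI$ with $\mu>0$.

1.2) The matrices $B_k$ are symmetric, and $0\preceq B_k\preceq hI$ for some $h$.

1.3) $B_ku_{k-1}=g_k-g_{k-1}$ for all $k\ge1$.

**Theorem 1.** *Let Assumption 1 hold. If $\lambda>\lambda_*L$, then $\theta_k$ converges R-linearly to the minimizer. If $\lambda=\lambda_*L$, then $\theta_k$ is bounded.*

Appendix A contains the proof. The main result is the matching lower bound.

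**Theorem 2.** *Let $0\le\lambda<\lambda_*$ and $0<\epsilon\le1/2$. There exist $\rho>1$, a size $m$, a self-adjoint operator $\mathcal H$ on $\mathbb R^{m\times m}$ with $\|\mathcal H-I\|\le\epsilon$, and initial data $(W_0,G_0)$ with the following property. On $\Psi(W)=\frac12\langle W,\mathcal HW\rangle$, the run of (1) is regular, $G_k$ is periodic, and*
$$\|\nabla\Psi(W_k)\|=\rho^k\|\nabla\Psi(W_0)\|\quad\text{for all }k\ge0.$$

*(a) For $\lambda=0$, one can take $m=3$, $\rho=3/2$ and matrices $G_k$ that do not depend on $\epsilon$.*

*(b) For $\lambda>0$, one can take any $\rho>1$ with $\rho^2<\frac{1-\lambda}{\lambda(1+2\lambda)}$, and $m\le C(\lambda,\rho)\log^2(1/\epsilon)$.*

Appendix B contains the proof. The idea is that $U_k$ has large and small singular values. On the small ones, a perturbation of size $\epsilon$ dictates the curvature that (2) reports. Later steps apply this curvature to the large part of the gradient. The main difficulty is to produce all the secant pairs from one self-adjoint operator.

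These runs satisfy Assumption 1. Given $\lambda<\lambda_*L$, apply Theorem 2 with parameter $\lambda(1+\epsilon)/L$ for a small $\epsilon$, and multiply $\mathcal H$ and $G_0$ by $L/(1+\epsilon)$. This gives a divergent run with regularization $\lambda$ and $\mathcal H\preceq LI$. Thus the constant in Theorem 1 is optimal, both for general secant methods and for (1).

It follows that a constant $\lambda$ which is safe on all nearly Kronecker quadratics with curvature at most $L$ permits only a first-order rate. Even with $B_k=\mathcal H$, the error along an eigenvector with eigenvalue $\mu$ contracts by
$$\frac{\lambda}{\lambda+\mu}\ge1-(1+\sqrt3)\frac\mu L.$$

### 3.2. Local Convergence

We now set $\lambda=0$, as in the local theorem of [15], and make the model exact at the minimizer.

**Theorem 3.** *Let $\lambda=0$, $\rho\in(1/2,1)$ and $0<\epsilon\le1/2$. There exist $\Psi\in C^2(\mathbb R^{3\times3})$ with minimizer $0$, and a point $W_0$ with $\|W_0\|=1$, such that:*

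- *$\nabla^2\Psi(0)=I$, $\|\nabla^2\Psi-I\|\le\epsilon$ everywhere, and $\nabla^2\Psi$ is $\epsilon$-Lipschitz;*
- *the run of (1) from $W_0$ and $G_0=I$ is regular, and $G_k$ takes finitely many values;*
- *$\|W_{k+1}\|/\|W_k\|\to\rho$.*

Appendix C contains the proof. The errors are summable, so Assumption 4 of [15] holds with one sample, $f=\Psi$ and $\ell(f)=f$. The hypotheses of their superlinear theorem are therefore insufficient for the Kronecker update.

The initial data in Theorems 2 and 3 are specially chosen. If the secant equation is solved without imposing symmetry, divergence occurs on an open set. A slightly wrong estimate of $A$ is enough.

**Proposition 4.** *Let $\lambda=0$, $0<\epsilon\le1/2$, and $\Psi(W)=\frac12\operatorname{tr}(WAW^\top)$ with $A=\operatorname{diag}(1+\epsilon,1-\epsilon)$. There is a nonempty open set of pairs $(W_0,G_0)$, with $G_0\succ0$ and $\|G_0-I\|<2\epsilon$, from which iteration (1) with $G_{k+1}=V_kU_k^{-1}$ is well defined and unbounded.*

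Appendix D contains the proof.

## 4. Conclusion

The secant equation lowers the regularization that guarantees convergence on quadratics from $L/2$ to $\frac{\sqrt3-1}{2}L$. Determining a whole Kronecker factor from it gives no further reduction, however small a positive model error is allowed. Without regularization, exactness of the model at the minimizer does not guarantee superlinear convergence.

Our lower bounds do not cover line searches, sketches that discard columns, damping applied to an already positive definite $P_k$, or the trace and diagonal choices of $P_k$ in [15]. A constant $\lambda$ corresponds to the middle branch of the adaptive rule of [15]. We do not know whether the symmetric update can diverge on an open set of initial data.

## References

[1] C. S. Ballantine. Products of positive definite matrices. I. *Pacific J. Math.*, 23, 1967.

[2] C. G. Broyden, J. E. Dennis, and J. J. Moré. On the local and superlinear convergence of quasi-Newton methods. *J. Inst. Math. Appl.*, 12, 1973.

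[3] Y.-H. Dai. A perfect example for the BFGS method. *Math. Program.*, 138, 2013.

[4] W. Gao and D. Goldfarb. Block BFGS methods. *SIAM J. Optim.*, 28, 2018.

[5] D. Goldfarb, Y. Ren, and A. Bahamou. Practical quasi-Newton methods for training deep neural networks. *NeurIPS*, 2020.

[6] B. Goujaud, A. Taylor, and A. Dieuleveut. Provable non-accelerations of the heavy-ball method. arXiv:2307.11291, 2023.

[7] R. M. Gower, D. Goldfarb, and P. Richtárik. Stochastic block BFGS: squeezing more curvature out of data. *ICML*, 2016.

[8] W. B. Gragg and G. W. Stewart. A stable variant of the secant method for solving nonlinear equations. *SIAM J. Numer. Anal.*, 13, 1976.

[9] R. Grosse and J. Martens. A Kronecker-factored approximate Fisher matrix for convolution layers. *ICML*, 2016.

[10] J. Ko, T. Parshakova, D. Cai, and R. M. Gower. SoftServe: a scalable quasi-Newton method for deep learning. arXiv:2610.02182, 2026.

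[11] B. Liu, C. Li, and Z. Wen. The minimum Q-order of BFGS with exact line search is one. arXiv:2609.00596, 2026.

[12] W. F. Mascarenhas. The BFGS method with exact line searches fails for non-convex objective functions. *Math. Program.*, 99, 2004.

[13] M. Monsalve and M. Raydan. A secant method for nonlinear matrix problems. In *Numerical Linear Algebra in Signals, Systems and Control*. Springer, 2011.

[14] R. B. Schnabel. Quasi-Newton methods using multiple secant equations. Technical report, University of Colorado, 1983.

[15] M. Yang, D. Xu, H. Chen, Z. Wen, and M. Chen. Enhance curvature information by structured stochastic quasi-Newton methods. *CVPR*, 2021. arXiv:2006.09606.

---

# Supplementary Material

## A. Proof of Theorem 1

After translation and scaling, $\Psi(\theta)=\frac12\theta^\top\mathcal H\theta$ and $L=1$. Define
$$\Psi_k=\Psi(\theta_k),\quad a_k=u_k^\top\mathcal Hu_k,\quad b_k=u_k^\top(I-\mathcal H)u_k,\quad c_k=u_k^\top\mathcal Hu_{k-1}.$$
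Then $a_k,b_k\ge0$ and $a_k+b_k=\|u_k\|^2$. Fix $k\ge1$. For every real $t$, Assumptions 1.2) and 1.3) give
$$0\le(u_k+tu_{k-1})^\top B_k(u_k+tu_{k-1})=u_k^\top B_ku_k+2tc_k+t^2a_{k-1}.$$
Since $g_k=-(B_k+\lambda I)u_k$, we obtain
$$\Psi_{k+1}-\Psi_k=g_k^\top u_k+\tfrac12a_k\le2tc_k+t^2a_{k-1}+(\tfrac12-\lambda)a_k-\lambda b_k.\tag{3}$$

By the symmetry of $B_k$,
$$g_k^\top u_{k-1}=-(1+\lambda)c_k-\lambda u_k^\top(I-\mathcal H)u_{k-1}.$$
The Cauchy–Schwarz inequality for $I-\mathcal H$ then yields
$$\Psi_k-\Psi_{k-1}=g_k^\top u_{k-1}-\tfrac12a_{k-1}\le-(1+\lambda)c_k-\tfrac12a_{k-1}+\tfrac\lambda2(b_k+b_{k-1}).\tag{4}$$

Choose $s=(1+\lambda)^{-2}$ and $t=1/(2+2\lambda)$, so that $2t=s(1+\lambda)$ and $t^2=s/4$. Add $s$ times (4) to (3). The terms in $c_k$ cancel. With
$$\Phi_k=\Psi_{k+1}+s\Psi_k-\tfrac s4a_k+\tfrac{s\lambda}2b_k,$$
the result is
$$\Phi_k-\Phi_{k-1}\le-\gamma a_k-\lambda(1-s)b_k,\qquad \gamma=\lambda+\frac s4-\frac12=\frac{(2\lambda+1)(2\lambda^2+2\lambda-1)}{4(1+\lambda)^2}.\tag{5}$$

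Because $u_k=\theta_{k+1}-\theta_k$, we have $a_k\le4(\Psi_{k+1}+\Psi_k)$. Hence $\Phi_k\ge(1-s)\Psi_{k+1}$. If $\lambda=\lambda_*$, then $\gamma=0$, so $\Phi_k$ is nonincreasing and the iterates are bounded.

If $\lambda>\lambda_*$, the right side of (5) is at most $-c\|u_k\|^2$ for some $c>0$. Also $\|\theta_k\|\le\|g_k\|/\mu\le(h+\lambda)\|u_k\|/\mu$, so $\Phi_k\le C\|u_k\|^2$ for some $C$. Therefore $(1+c/C)\Phi_k\le\Phi_{k-1}$, which gives linear convergence. $\square$

## B. Proof of Theorem 2

### B.1. From cycles to quadratics

In this appendix, $R_k,U_k,V_k$ denote the gradient, step and gradient difference **divided by $\rho^k$**.

A *cycle* is a $p$-periodic sequence $(G_k,R_k)$ of square matrices, with $G_k$ symmetric positive definite and $R_k$ nonsingular, such that
$$\rho R_{k+1}=T_kR_k,\qquad T_k:=I-G_{k+1}(G_k+\lambda I)^{-1}.\tag{6}$$
For a cycle we set
$$U_k=-(G_k+\lambda I)^{-1}R_k,\qquad V_k=G_{k+1}U_k=\rho R_{k+1}-R_k.$$

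**Lemma 1.** *Suppose that a cycle satisfies*

*(i) $\langle U_k,V_l\rangle=\langle U_l,V_k\rangle$ for all $k,l$;*

*(ii) $\|\sum_kc_k(V_k-U_k)\|\le\frac\epsilon2\|\sum_kc_kU_k\|$ for all real $c_0,\dots,c_{p-1}$.*

*Then there is a self-adjoint $\mathcal H$ with $\|\mathcal H-I\|\le\epsilon$ such that (1) has a regular run on $\frac12\langle W,\mathcal HW\rangle$ with factors $G_k$ and gradients $\rho^kR_k$.*

*Proof.* Let $\Pi$ be the orthogonal projector onto the span of the $U_k$ in the space of matrices. By (ii), there is a linear operator $\mathcal E=\mathcal E\Pi$ with $\mathcal EU_k=V_k-U_k$ and $\|\mathcal E\|\le\epsilon/2$. By (i), $\Pi\mathcal E$ is self-adjoint. Hence
$$\mathcal H=I+\mathcal E+\mathcal E^*(I-\Pi)$$
is self-adjoint, $\|\mathcal H-I\|\le\epsilon$, and $\mathcal HU_k=V_k$.

Start from $W_0=\mathcal H^{-1}R_0$ and $G_0$. If the gradient is $\rho^kR_k$ and the factor is $G_k$, then the step is $\rho^kU_k$. The next gradient is $\rho^k(R_k+V_k)=\rho^{k+1}R_{k+1}$. Finally $U_k^\top V_k=U_k^\top G_{k+1}U_k\succ0$, and (2) returns $G_{k+1}$. $\square$

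### B.2. The case $\lambda=0$

Let $Q$ be the cyclic permutation matrix with $Qe_1=e_2$, $Qe_2=e_3$ and $Qe_3=e_1$. Put $\rho=3/2$, $\mathbf 1=(1,1,1)^\top$, $u=(0,-2,3)^\top$, $v=(9,6,4)^\top$, and
$$G=\operatorname{diag}(1,1,0)+\frac{vv^\top}{361}\succ0,\qquad \Xi=\begin{pmatrix}0&-2&2\\12&-2&-10\\1&17&-18\end{pmatrix}.$$
For $\delta>0$, define the 3-periodic sequences
$$G_k=Q^kGQ^{-k},\qquad U_k=Q^k(u\mathbf 1^\top+\delta\Xi)Q^k,\qquad R_k=-G_kU_k.$$
Since $\Xi\mathbf 1=0$, the range of $U_0$ contains $u$ and the first two columns of $\Xi$. These three vectors have determinant $76$, so $U_0$ is nonsingular.

Direct multiplication gives $Gu=-2e_2$, $GQ^\top u=Q^\top u=(-2,3,0)^\top$, and
$$19\,G\Xi=\begin{pmatrix}36&-20&-16\\252&-26&-226\\16&8&-24\end{pmatrix},\qquad 19\,GQ^\top\Xi=\begin{pmatrix}282&-2&-280\\55&347&-402\\24&16&-40\end{pmatrix}.$$
It follows that $Q^\top GU_0-GQ^\top U_0=\frac32GU_0Q$, which is (6) for $k=0$. The isometry $X\mapsto QXQ$ advances the index of $R_k$, $U_k$ and $V_k=G_{k+1}U_k$ by one. Hence we have a cycle, and $\|R_k\|$ is constant.

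By the same symmetry, (i) needs checking only for the pair $(0,1)$. We have
$$\langle U_0,V_1\rangle-\langle V_0,U_1\rangle=\langle U_0,(G_2-G_1)U_1\rangle=\rho\langle U_0,R_2\rangle=-\rho\langle U_0,Q^\top GU_0Q^\top\rangle.$$
The last inner product is quadratic in $\delta$. Its constant term is $3u^\top Q^\top Gu=0$. Its linear term vanishes because $\Xi\mathbf 1=0$. The three columns contribute $-16$, $4$ and $12$ to the coefficient of $\delta^2$. Thus (i) holds.

Finally, $G_1u=u$ gives $V_k-U_k=O(\delta)$. As $\delta\to0$, the matrices $U_0,U_1,U_2$ tend to the linearly independent matrices $Q^ku\mathbf 1^\top$. Hence (ii) holds for small $\delta$, and Lemma 1 proves part (a).

### B.3. The case $0<\lambda<\lambda_*$

Fix $\rho$ as in part (b). Such a $\rho$ exists because $2\lambda^2+2\lambda<1$. Put $a=1+\lambda$ and $q=\lambda/a$. All constants below depend only on $\lambda$ and $\rho$.

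We first construct a growing spiral in the plane. We then close it into a $2\times2$ cycle with $V_k\approx U_k$. Finally, we add scalar cycles to make (i) exact. Throughout, $\mathbb R^2$ is identified with $\mathbb C$.

**Lemma 2.** *There exist $z\in\mathbb C$ with $|z|>\rho$ and symmetric matrices $0\prec S_k\preceq I$, $k\in\mathbb Z$, such that $x_k=z^k$ and $u_k=x_{k+1}-x_k$ satisfy*
$$(S_k+\lambda I)u_k=-x_k,\qquad S_{k+1}u_k=u_k.$$
*Moreover, $S_k+\lambda I-S_{k+1}$ and $S_k+\lambda I-I$ have negative determinants.*

*Proof.* For $d>1$, put
$$\alpha=-\frac{d-1}{ad+1}\in(-1,0),\qquad r=d-1+2\alpha.$$
At $d=1/\lambda$ we have $r=\frac{1-\lambda}{\lambda(1+2\lambda)}$. We can therefore choose $d\in(1,1/\lambda)$ with $r>\rho^2$. Let $z=\alpha+i\sqrt{r-\alpha^2}$, so that $|z|^2=r$ and $|z-1|^2=d$. Let $S_k$ have eigenvalue $1$ along $u_{k-1}$ and eigenvalue $b=1/d-\lambda\in(0,1)$ along $iu_{k-1}$. The second identity is then immediate.

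As complex numbers, $u_k/u_{k-1}=z$ and $x_k/u_{k-1}=(r-z)/d$. The real and imaginary parts of the first identity thus reduce to $a\alpha=-(r-\alpha)/d$ and $b+\lambda=1/d$. Both hold by construction.

Let $D=S_k+\lambda I-I$. Then $\det D=\lambda(1/d-1)<0$. Also $u_k^\top Du_k=-u_k^\top x_{k+1}<0$, because $|x_{k+1}|>|x_k|$. For a unit vector $y\perp u_k$ and $t\ge0$,
$$\det(D+tyy^\top)=\det D+t\,u_k^\top Du_k/|u_k|^2<0.$$
The choices $t=1-b$ and $t=0$ give the last claim. $\square$

For a $p$th root of unity $\omega$, write $\hat U(\omega)=\sum_k\omega^{-k}U_k$, and similarly $\hat V(\omega)$. Sums without a stated range run over one period.

**Lemma 3.** *There are $c,C>0$ and $\zeta\in(0,1)$ such that, for every large odd $N$, some $2\times2$ cycle of period $p=2N+12$ satisfies*
$$\sum_k\|U_k\|\le C,\qquad\sum_k\|V_k-U_k\|\le C\zeta^N,\qquad\min_{\omega^p=1}\|\hat U(\omega)\|\ge c.$$

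*Proof.* Let $\zeta=\max\{\rho/|z|,\,q/\rho\}$.

**(1.) Growth followed by decay.** Keep $x_k=z^k$ for $k\le0$, but now set $x_k=q^k$ for $k\ge0$. Again let $u_k=x_{k+1}-x_k$. Define
$$G_{-N}=I,\qquad G_k=S_k\ \ (-N<k<0),\qquad G_k=I\ \ (0\le k\le N).$$
For $|k|<N$ we have $(G_k+\lambda I)u_k=-x_k$ and $G_{k+1}u_k=u_k$. Hence $T_kx_k=x_{k+1}$.

We have $T_{-N}=I-S_{1-N}/a\succeq qI$ and $T_k=qI$ for $0\le k<N$. The $N-1$ matrices in between have negative determinants by Lemma 2. Since $N$ is odd, $\Theta=T_{N-1}\cdots T_{-N}$ has positive determinant.

Set $R_0=\operatorname{diag}(1,\delta)$ and define $R_k$ for $|k|\le N$ by (6). For $-N<k\le N$, the first column of $R_k$ is $\rho^{-k}x_k$. For $|k|<N$, the first columns of $U_k$ and $V_k$ both equal $\rho^{-k}u_k$. The second columns of all these matrices, and of $R_{-N}$, are proportional to $\delta$. Choose $\delta>0$ so that their norms sum to at most $\zeta^N$. Then $R_{-N}$, $R_{1-N}$ and $R_N$ are $O(\zeta^N)$.

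**(2.) Closing the cycle.** If three consecutive factors are $I,M,I$, the product of the two matrices $T_k$ is $\phi(M)$, where
$$\phi(t)=\Big(1-\frac1{t+\lambda}\Big)\Big(1-\frac ta\Big).$$
The function $\phi$ maps $(a,\infty)$ onto $(-\infty,0)$. Every symmetric negative definite matrix therefore equals $\phi(M)$ for some $M\succ aI$.

Ballantine's theorem [1] states that every real $2\times2$ matrix with positive determinant is a product of five symmetric positive definite matrices. Write $\rho^p\Theta^{-1}=F_5\cdots F_1$ in this way. For $t>0$, choose $G_{N+1},\dots,G_{N+12}$ as six of the double steps above, with products
$$-F_1/t,\ -F_2,\ -F_3,\ -F_4,\ -F_5,\ -tI$$
in this order. Then $G_{N+12}=G_{-N}$ and $R_{N+12}=R_{-N}$, so we obtain a cycle.

Take $t$ so large that $\|R_{N+2j}\|\le\zeta^N$ for $1\le j\le5$. The second matrix in each double step is $I-(M+\lambda I)^{-1}\succeq qI$. Hence $\|R_{N+2j-1}\|\le(\rho/q)\|R_{N+2j}\|$ for $1\le j\le6$. Thus $R_k=O(\zeta^N)$ for $N\le k\le N+13$.

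For $N\le k\le N+12$ we have $G_k\succeq I$ and $V_k=\rho R_{k+1}-R_k$, so $U_k$ and $V_k$ are also $O(\zeta^N)$. Together with $\rho^{-k}|u_k|=O(\zeta^{|k|})$, this proves the first two estimates.

**(3.) All frequencies are present.** Apply the functional $(y_1,y_2)\mapsto y_1+iy_2$ to the first column of $\hat U(\omega)$. With $w=\rho\omega$, the result differs by $O(\zeta^N)$ from
$$\sum_{k\in\mathbb Z}w^{-k}u_k=(w-1)\Big(\frac w{z-w}+\frac w{w-q}\Big)=\frac{w(w-1)(z-q)}{(z-w)(w-q)}.$$
This function is continuous and nonzero on $|w|=\rho$. The third estimate follows for large $N$. $\square$

Write $p=2n$. The *asymmetry* of a cycle is the vector $K\in\mathbb R^{n-1}$ with entries
$$K(j)=\sum_k\langle U_k,V_{k+j}-V_{k-j}\rangle.$$
Block diagonal sums of cycles are cycles, and their asymmetries add. Multiplying every $R_k$ by $\sqrt\beta>0$ multiplies $K$ by $\beta$.

**Lemma 4.** *There are $\nu<1$ and $C$ such that, for all $n\ge3$, $1\le j\le n-1$ and $\tau=\pm1$, some scalar cycle of period $2n$ satisfies*
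$$\|K-\tau e_j\|_1\le\nu,\qquad\sum_k(|U_k|+|V_k|)\le C.$$

*Proof.* Fix $s>0$ and $\nu$ with $1/\rho+\rho^2s^2<\nu<1$. Set
$$R_0=-s,\qquad R_{j+1}=\frac\tau{\rho s},\qquad R_{p-1}=y\in[-2\rho s,-\rho s].$$
The remaining indices form the nonempty intervals $[1,j]$ and $[j+2,p-2]$. On them, let $|R_k|=\eta$, with the sign of $R_k$ opposite to that of $R_{k+1}$.

For $0\le k\le p-2$, put $T_k=\rho R_{k+1}/R_k$. As $\eta\to0$, we have $T_0,T_{j+1}\to0$ and $T_j,T_{p-2}\to-\infty$. All other $T_k$ equal $-\rho$. For small $\eta$, the recursion
$$G_0=1-\lambda,\qquad G_{k+1}=(1-T_k)(G_k+\lambda)$$
therefore gives positive numbers, and (6) holds for $0\le k\le p-2$. Moreover, $G_{j+1}$ and $G_{p-1}$ tend to infinity uniformly in $y$.

The remaining equation, for $k=p-1$, is
$$y\Big(1-\frac{G_0}{G_{p-1}+\lambda}\Big)=-\rho s.$$
Its left side is continuous in $y$. For small $\eta$, it exceeds $-\rho s$ at $y=-\rho s$ and is below $-\rho s$ at $y=-2\rho s$. Hence a solution exists, and it tends to $-\rho s$. This gives a cycle.

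As $\eta\to0$, we have $U_0=s$ and $U_k\to0$ for $k\ne0$. The only nonzero limits of $V_k$ are
$$V_0\to s,\qquad V_j\to\frac\tau s,\qquad V_{j+1}\to-\frac\tau{\rho s},\qquad V_{p-2}\to-\rho^2s.$$
Thus $K\to\tau e_j-(\tau/\rho)e_{j+1}+\rho^2s^2e_2$, where $e_n:=0$. Both estimates hold once $\eta$ is small enough. $\square$

*Proof of part (b).* Take the cycle of Lemma 3. Since $\sum_k\langle U_k,U_{k+j}-U_{k-j}\rangle=0$, its asymmetry $K_0$ satisfies
$$\|K_0\|_1\le\sum_k\|U_k\|\cdot\sum_k\|V_k-U_k\|=O(\zeta^N).$$

Let $K_{j,\tau}$ be the asymmetries from Lemma 4. Given any vector $K$, add $|K(j)|K_{j,\tau}$ to it for each $j$, with $\tau$ opposite in sign to $K(j)$. The result has $\ell_1$ norm at most $\nu\|K\|_1$. Repeating this from $K_0$ and summing the geometric series, we obtain weights $\beta_{j,\tau}\ge0$ with
$$K_0+\sum_{j,\tau}\beta_{j,\tau}K_{j,\tau}=0,\qquad\sum_{j,\tau}\beta_{j,\tau}\le\frac{\|K_0\|_1}{1-\nu}=O(\zeta^N).$$

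For each positive weight, append the corresponding scalar cycle, scaled by $\sqrt{\beta_{j,\tau}}$, as a diagonal block. The enlarged cycle has size at most $2+2(n-1)=p$ and asymmetry zero. For every $p$th root of unity,
$$\|\hat U(\omega)\|\ge c,\qquad\|\hat V(\omega)-\hat U(\omega)\|^2=O(\zeta^{2N})+O\Big(\sum\beta_{j,\tau}\Big)=O(\zeta^N).$$
We can therefore choose $N=O(\log(1/\epsilon))$ such that
$$\|\hat V(\omega)-\hat U(\omega)\|\le\tfrac\epsilon2\|\hat U(\omega)\|\quad\text{for all such }\omega.\tag{7}$$

Finally, form the block diagonal sum of all $p$ time shifts: $\mathbf U_k=\bigoplus_{l=0}^{p-1}U_{k+l}$, and likewise $\mathbf G_k,\mathbf R_k,\mathbf V_k$. This is a cycle of size $m\le p^2$, and $\|\mathbf R_k\|$ is constant. For $1\le j<n$,
$$\langle\mathbf U_k,\mathbf V_{k+j}\rangle-\langle\mathbf U_{k+j},\mathbf V_k\rangle=\sum_l\langle U_l,V_{l+j}-V_{l-j}\rangle=0.$$
The middle expression is odd and $p$-periodic in $j$, so it vanishes for all $j$. This is (i).

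Parseval's identity gives
$$\Big\|\sum_kc_k\mathbf U_k\Big\|^2=\frac1p\sum_\omega\Big|\sum_kc_k\omega^k\Big|^2\|\hat U(\omega)\|^2,$$
and the same formula holds for $\mathbf V_k-\mathbf U_k$. Hence (7) implies (ii), and Lemma 1 applies. $\square$

## C. Proof of Theorem 3

Here $R_k,U_k,V_k$ have their original, unscaled meaning. We number the run from $k=-1$. Constants depend only on $\rho$, and $\eta>0$ is a small parameter.

**(1.) The orbit.** Let $Q$ be as in B.2, and put
$$w=(\rho^2,\rho,1)^\top,\quad\kappa=1-\rho^3,\quad\sigma=\frac{1+\rho/4-\rho^2}{\kappa^2}>0,\quad G=\operatorname{diag}(1,1,0)+\sigma ww^\top\succ0.$$
Then $G^{-1}e_1=e_1-\rho^2e_3$, $G^{-1}e_2=e_2-\rho e_3$ and $G^{-1}w=e_3/\sigma$. For $T=Q^\top-GQ^\top G^{-1}$, these identities give
$$\begin{aligned}Te_2&=\rho e_2,\\ Te_1&=-\rho^2e_1+(1-\sigma\kappa)w+(\rho^2-\rho)e_2,\\ Tw&=\rho\kappa e_1+(\rho^2-\rho)w+(\kappa-1/\sigma)e_2.\end{aligned}$$
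Modulo $e_2$, the map $T$ has trace $-\rho$ and determinant $\rho^3-\rho+\sigma\rho\kappa^2=\rho^2/4$. The eigenvalues of $T$ are therefore $\rho,-\rho/2,-\rho/2$. Let the columns of $Y\in\mathbb R^{3\times2}$ be a basis of the generalized eigenspace for $-\rho/2$. Since $\rho/2<\rho^2$, we have $T^kY=O(\rho^{2k})$.

For $k\ge1$, define
$$G_k=Q^kGQ^{-k},\qquad R_k=Q^kT^k[\,e_2,\ \eta^2Y\,].$$
These matrices are nonsingular. Because $I-G_{k+1}G_k^{-1}=Q^{k+1}TQ^{-k}$, they satisfy
$$R_{k+1}=(I-G_{k+1}G_k^{-1})R_k.\tag{8}$$
The first column of $R_k$ is $x_k=\rho^kQ^ke_2$. The first column of $U_k=-G_k^{-1}R_k$ is $x_{k+1}-x_k$.

**(2.) Starting from the identity.** Put $G_0=G+\eta e_1e_1^\top$ and $G_{-1}=I$. We define $R_0$ and $R_{-1}$ by running (8) backwards.

As $\eta\to0$, the matrix $I-G_1G_0^{-1}$ tends to the nonsingular matrix $QT$. Moreover $G_0^{-1}e_2=G^{-1}e_2$. Hence the description of the first columns also holds for $k=0$, and the other columns of $R_0$ are $O(\eta^2)$.

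Next,
$$G_0-I=\eta e_1e_1^\top+\sigma ww^\top-e_3e_3^\top.$$
Since $e_1,w,e_3$ form a basis, this matrix is nonsingular, and its inverse is $O(1/\eta)$. The first entry of $(G_0-I)^{-1}e_2$ is $-\rho/\eta$. Thus $U_{-1}=-R_{-1}=(G_0-I)^{-1}R_0$ has norm between $\rho/\eta$ and $C/\eta$.

**(3.) The objective.** Define $W_k=-\sum_{j\ge k}U_j$ and $E_k=R_k-W_k$. For $k\ge0$, the first column of $W_k$ is $x_k$, so
$$\|W_k\|=\rho^k\big(1+O(\eta^2\rho^k)\big),\qquad\|E_k\|=O(\eta^2\rho^{2k}).$$
The norm of $W_{-1}$ has order $1/\eta$, and $E_{-1}=-W_0=O(1)$. For small $\eta$, we have $\|W_{k+1}\|\le\frac{1+\rho}2\|W_k\|$ for all $k\ge-1$. Hence there is a constant $c\in(0,1)$ for which the balls with centers $W_k$ and radii $c\|W_k\|$ are disjoint.

Fix a smooth function $\chi$ that is supported in the unit ball and equals one near the origin. Set
$$\Psi(W)=\frac12\|W\|^2+\sum_{k\ge-1}\chi\Big(\frac{W-W_k}{c\|W_k\|}\Big)\langle E_k,W-W_k\rangle.$$
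For $0\le j\le3$, the $j$th derivative of the $k$th summand is $O(\|E_k\|\,\|W_k\|^{1-j})$. The second derivatives are thus $O(\eta)$ for $k=-1$ and $O(\eta^2\rho^k)$ for $k\ge0$. All third derivatives are $O(\eta^2)$.

The series therefore converges in $C^2$. Since the supports are disjoint, $\|\nabla^2\Psi-I\|=O(\eta)$, and the Hessian has Lipschitz constant $O(\eta^2)$. Each summand vanishes near $0$, so $\nabla\Psi(0)=0$ and $\nabla^2\Psi(0)=I$.

By construction, $\nabla\Psi(W_k)=W_k+E_k=R_k$. Equation (8) says that $V_k=G_{k+1}U_k$. Hence $(W_k,G_k)$ is a regular run of (1), and its error ratios tend to $\rho$.

Finally, let $s=\|W_{-1}\|$, and replace $\Psi(W)$ by $s^{-2}\Psi(sW)$ and $W_k$ by $W_k/s$. The starting point now has norm one, and the Lipschitz constant of the Hessian is $O(s\eta^2)=O(\eta)$. The other properties are unchanged. Taking $\eta$ small enough proves the theorem. $\square$

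## D. Proof of Proposition 4

Here $V_k=U_kA$, so $G_{k+1}=U_kAU_k^{-1}$. Put $D_k=A-U_k^{-1}G_kU_k$. Then $R_{k+1}=U_kD_k$. As long as $U_k$ and $D_k$ are nonsingular,
$$U_{k+1}=-U_kA^{-1}D_k,\qquad D_{k+1}=D_k^{-1}(D_kA-AD_k).$$
In particular,
$$\det D_{k+1}=\frac{4\epsilon^2(D_k)_{12}(D_k)_{21}}{\det D_k}.\tag{9}$$

For $k\ge1$, the matrix $A-D_k$ is similar to $A$. Let $x=(D_k)_{11}$. Comparing traces and determinants gives $(D_k)_{22}=-x$ and $(D_k)_{12}(D_k)_{21}=x(2\epsilon-x)$. Hence $\det D_k=-2\epsilon x$, and (9) becomes
$$\det D_{k+1}=-4\epsilon^2-\det D_k.$$

Suppose that $U_0$ and $D_0$ are nonsingular and $\det D_1>1$. These are open conditions on $(W_0,G_0)$. Then $|\det D_k|\ge\det D_1$ for all $k\ge1$. Since $0<\det A<1$, the run is well defined and $|\det U_k|\to\infty$.

To see that the conditions can be met, take
$$G_0=A-\eta\begin{pmatrix}1&1\\1&1+\epsilon^2\end{pmatrix},\qquad W_0=-G_0A^{-1}.$$
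For small $\eta>0$, we have $G_0\succ0$ and $\|G_0-I\|<2\epsilon$. Moreover $U_0=I$, the matrix $D_0=A-G_0$ is nonsingular, and (9) gives $\det D_1=4$. $\square$
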